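\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}
\usepackage{hyperref}
\usepackage{cleveref}

\newcommand{\ind}{\mathrel{\perp\mkern-10mu\perp}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\sER}{\mathrm{succ}\text{-}\exists\mathbb{R}}

\begin{document}
\title{Independence, marginal identity and inclusion with repetitions and constants -- implication problems for probabilistic teams}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Independence, marginal identity and inclusion}
\institute{}
\maketitle

\begin{abstract}
Independence and identical distribution are two of the most common assumptions on random variables. We settle their joint implication problem for finite sets of assumptions. We work in probabilistic team semantics, put no bound on arities, allow repetitions and constants, and also admit ordinary inclusion atoms. Over infinitely many values, finitely many rule schemas are complete, and the problem is PSPACE-complete. Over any finite number $d\geq2$ of values, one further schema gives completeness whenever the conclusion is an independence or marginal identity atom. This problem is again PSPACE-complete, but it has no $k$-ary axiomatization. The remaining case, inclusion conclusions over finitely many values, is complete for the complement of the succinct existential theory of the reals, and hence coNEXPTIME-hard.
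\end{abstract}

\section{Introduction}

The implication problem for inclusion dependencies has a simple complete axiomatization and is PSPACE-complete \cite{CFP}. H\"aggblom \cite{Hag} asked what becomes of these facts when variables may be repeated, when constants are allowed, and when only two values are available. We answer the corresponding questions for teams whose rows carry probabilities \cite{DHKMV}.

In such a team, the inclusion atom $x\subseteq y$ says that every possible value of the sequence $x$ is a possible value of $y$. If each value must be at least as likely for $y$ as for $x$, then the two distributions coincide. This gives the \emph{marginal identity atom} $x\approx y$, or \emph{identity atom} for short. The \emph{independence atom} $x\ind y$ says that $x$ and $y$ are stochastically independent. The last two atoms can state that finitely many random vectors are i.i.d., exchangeable, or pairwise independent. The following examples, for single variables $p$ and $q$, show what a proof system has to account for.

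\begin{enumerate}[align=left]
\item[\textbf{Interaction:}] $p\approx q$ and $p\ind q$ together entail $pq\approx qp$.
\item[\textbf{Repetitions:}] The same assumptions entail $pp\subseteq pq$. Thus repetitions occur in consequences of assumptions that have none.
\item[\textbf{Two values:}] In the Boolean setting, $p\approx q$ alone entails $pq\approx qp$. With three values this fails, as the uniform distribution on the rows $01$, $12$, $20$ shows.
\end{enumerate}

Independence atoms alone were axiomatized by Geiger, Paz and Pearl \cite{GPP}. Identity atoms alone were axiomatized by Hannula and Virtema \cite{HV}, with no bound on the number of values; see \cite{HIV} for weights from other monoids. The closest result to ours is due to Hirvonen \cite{Hir}, who gave a complete system and a polynomial-time algorithm for independence together with \emph{unary} identity atoms. (She also covers unary distribution equivalence, which we do not.) We know of no earlier axiomatization of independence with identity atoms of arbitrary arity, nor of a proof that this problem is decidable when the number of values is unbounded. Decidability is not automatic here, since implication for conditional independence is undecidable \cite{Li}. The relational counterpart, inclusion with relational independence, was solved in \cite{HKL}. A relational counterexample, however, does not come with weights satisfying the required equations.

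Our results are as follows. Throughout, the assumptions form a finite set of atoms of all three kinds, with repetitions and constants.
\begin{enumerate}[label=(\arabic*)]
\item Over infinitely many values, the rules of \Cref{rules} are complete for all conclusions, and implication is PSPACE-complete.
\item Over $d\geq 2$ values, adding one schema $D_d$ gives completeness for identity and independence conclusions. This problem is PSPACE-complete and has no $k$-ary axiomatization for any $k$.
\item Over $d\geq2$ values, implication with inclusion conclusions is complete for the complement of $\sER$, the real analogue of NEXPTIME.
\end{enumerate}
We also determine when Armstrong teams for identity and independence atoms exist. They exist in the Boolean setting under a mild condition, whereas ordinary Boolean inclusion atoms lack them \cite{Hag}.

The main proof changes coordinates. In terms of cumulants, identity and independence atoms are both \emph{linear} conditions, and a rescaling turns suitable solutions into probability distributions. That independence means vanishing of mixed cumulants is classical \cite{Speed}. Pure independence models have been described through their connected sets, and parametrized by moments, in \cite{Matus,DR,BPS}. We combine these ideas with the partial symmetries imposed by identity atoms, and extract derivations from the resulting team.

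\Cref{sec prel} fixes the semantics. \Cref{sec rules} presents the rules and disposes of repetitions and constants. \Cref{sec main} treats identity and independence conclusions, and \Cref{sec inc} treats inclusion conclusions. \Cref{sec conc} lists open questions.

\section{Preliminaries}\label{sec prel}

Fix a set $M$ of at least two values and a finite set $V$ of variables. A \emph{term} is a variable or a \emph{constant}, that is, an element of $M$. An assignment $s:V\to M$ is extended to terms by $s(c)=c$. The Boolean setting is $M=\{0,1\}$.

We use $r,t,t'$ for terms and $x,y,z,u,v,w$ for finite sequences of terms, with repetitions allowed. For a list $I=i_1\dots i_m$ of positions, let $x_I=x_{i_1}\dots x_{i_m}$. A set of positions is listed in increasing order, and a permutation $\pi$ is listed as $\pi(1)\dots\pi(n)$. We write $x_{-i}$ for $x$ without its $i$th entry.

A \emph{(probabilistic) team} $X$ is a probability distribution with finite support on the assignments. Let $X(x=a)$ be the probability that $s(x)=a$. The three kinds of \emph{atoms} have the following semantics, where $a$ and $b$ range over all tuples of values:
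\begin{align*}
X\models x\subseteq y &\iff X(x=a)>0 \text{ implies } X(y=a)>0,\\
X\models x\approx y &\iff X(x=a)=X(y=a),\\
X\models x\ind y &\iff X(xy=ab)=X(x=a)\,X(y=b).
\end{align*}
In the first two atoms $|x|=|y|$, and this number is the \emph{arity}. The first atom is the usual inclusion atom, evaluated in the support of $X$.

Throughout, $\Sigma$ is a finite set of atoms. We write $\Sigma\models_M\varphi$ if every team with values in $M$ that satisfies $\Sigma$ also satisfies the atom $\varphi$. Adding unused variables to $V$ does not affect this relation.

\section{Rules, repetitions and constants}\label{sec rules}

\begin{definition}\label{rules}
Let $*$ stand for either $\subseteq$ or $\approx$, with the same choice throughout a rule. We write $\Sigma\vdash\varphi$ if $\varphi$ is derivable from $\Sigma$ by the following rules.
\begin{enumerate}[align=left]
\item[$(A1)$] $x\approx x$.
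\item[$(A2)$] If $x*y$ and $y*z$, then $x*z$.
\item[$(A3)$] If $x*y$, then $x_I*y_I$, for any list $I$ of positions.
\item[$(A4)$] If $x\approx y$, then $y\approx x$ and $x\subseteq y$.
\item[$(G1)$] $x\ind y$, if $y$ is empty.
\item[$(G2)$] If $x\ind y$, then $y\ind x$.
\item[$(G3)$] If $x\ind y$, then $x\ind y_I$, for any list $I$ of positions.
\item[$(G4)$] If $x\ind y$ and $xy\ind z$, then $x\ind yz$.
\item[$(J1)$] If $xy\approx uv$ and $u\ind v$, where $|x|=|u|$, then $x\ind y$.
\item[$(J2)$] If $x\approx u$, $y\approx v$, $x\ind y$ and $u\ind v$, then $xy\approx uv$.
\item[$(J3)$] If $x\subseteq u$, $y\subseteq v$ and $u\ind v$, then $xy\subseteq uv$.
\item[$(E1)$] If $rt*t't'$, then $rt\approx tt$.
\item[$(E2)$] If $r*t$ and $t\ind t$, then $rt\approx tt$.
\item[$(E3)$] If $rt\approx tt$ and $\varphi$, then $\varphi$ with one occurrence of $r$ replaced by $t$.
\item[$(E4)$] $c\ind c$ for every constant $c$. If $t\ind t$, then $x\ind t$.
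\item[$(E5)$] If $c\approx c'$ for distinct constants $c,c'$, then any atom.
\end{enumerate}
\end{definition}

The $A$-rules come from \cite{CFP,HV} and the $G$-rules from \cite{GPP}. The $J$-rules and the treatment of constancy adapt relational rules from \cite{HKL}. The treatment of equalities and constants follows \cite{Mit,Hag}.

For finitely many values we need a new schema.

\begin{definition}
Let $d\geq2$. We write $\Sigma\vdash_d\varphi$ if $\varphi$ is derivable with the rules above and the following one.
\begin{enumerate}[align=left]
\item[$(D_d)$] Let $|x|=|y|=n$. Let $\Pi$ be a set of permutations of $\{1,\dots,n\}$ such that every colouring of $\{1,\dots,n\}$ with at most $d-1$ colours is preserved by some member of $\Pi$. If $x_{-i}\approx y_{-i}$ for all $i$, and $x\approx y_\pi$ for all $\pi\in\Pi$, then $x\approx y$.
\end{enumerate}
\end{definition}

In the Boolean setting, $\Pi$ may consist of any single permutation. So $D_2$ says that $x\approx y$ holds as soon as its proper projections hold and $x$ is distributed like some rearrangement of $y$.

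\begin{lemma}\label{sound}
The rules of \Cref{rules} are sound for every $M$, and $D_d$ is sound when $|M|=d$.
\end{lemma}
\begin{proof}
The first claim is routine. Note that $rt\approx tt$ says that $r$ and $t$ agree on the support, and $t\ind t$ says that $t$ has only one value there.

For $D_d$, fix a value $0\in M$ and put $\delta(a)=X(x=a)-X(y=a)$. If $0$ does not occur in $a$, some $\pi\in\Pi$ preserves $a$. Then $X(x=a)=X(y_\pi=a)=X(y=a)$, so $\delta(a)=0$. The premise $x_{-i}\approx y_{-i}$ says that $\delta$ sums to zero whenever the $i$th coordinate varies and the others are held fixed. Hence $\delta(a)=0$ for all $a$, by induction on the number of zeros in $a$.
\qed\end{proof}

We next normalize the atoms. Consider the variables in $V$ and the constants in $\Sigma\cup\{\varphi\}$. Let $\equiv$ be the least equivalence relation on these terms, and $F$ the least set of them, such that:
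\begin{enumerate}[label=(\alph*)]
\item $F$ contains the constants and is a union of $\equiv$-classes.
\item If $x\subseteq y$, $x\approx y$ or $y\approx x$ is in $\Sigma$, then $y_i\equiv y_j$ implies $x_i\equiv x_j$, and $y_i\in F$ implies $x_i\equiv y_i$.
\item If $x\ind y$ is in $\Sigma$ and $x_i\equiv y_j$, then $x_i\in F$.
\end{enumerate}
Both are computable in polynomial time. We call the terms in $F$ \emph{fixed}.

If $r\equiv t$, then $\Sigma\vdash rt\approx tt$, and if $t\in F$, then $\Sigma\vdash t\ind t$. Indeed, derivable equality is an equivalence relation by $A1$, $A3$, $E1$ and $E3$. Clause (a) is matched by $E3$ and $E4$, clause (b) by $A3$, $A4$ and $E1$--$E3$, and clause (c) by $G2$, $G3$ and $E3$.

If two distinct constants are equivalent, then $\Sigma$ derives every atom by $E5$. \emph{We assume from now on that this is not the case.} Choose a representative of each class, taking the constant if there is one, and replace all terms by their representatives. By $E3$ this does not affect derivability from $\Sigma$. Let $W$ be the set of representatives that are not fixed.

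After this replacement, call $x\subseteq y$ \emph{regular} if $y_i=y_j$ implies $x_i=x_j$, and $y_i\in F$ implies $x_i=y_i$. Call $x\approx y$ regular if both $x\subseteq y$ and $y\subseteq x$ are. Call $x\ind y$ regular if no variable of $W$ occurs on both sides.

The \emph{reduct} of a regular atom $x*y$ is obtained by deleting each position $i$ at which $y_i$ is fixed or repeats an earlier entry. The reduct of a regular atom $x\ind y$ is obtained by deleting fixed terms and repetitions. Thus both sides of a reduced identity or independence atom, and the right side of a reduced inclusion atom, are repetition-free sequences over $W$.

A team on $W$ is \emph{lifted} to $V$ as follows. Each fixed representative receives a single value, constants receiving their own, and every other variable copies its representative. A lifted team is \emph{full} if its support on $W$ is $M_0^W$, where $M_0\subseteq M$ is finite, has at least two elements, and contains the values of the fixed terms.

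\begin{lemma}\label{reduce}
\begin{enumerate}[align=left,label=(\roman*)]
\item Every atom of $\Sigma$ is regular. A regular atom and its reduct are interderivable over $\Sigma$, and they hold in the same lifted teams.
\item Every full team satisfies every regular inclusion atom.
\item An atom that is not regular is not entailed by $\Sigma$. It fails in every full team in which distinct fixed representatives have distinct values.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Regularity is conditions (b) and (c). Deleting, repeating and reordering entries is done by $A3$, $G2$ and $G3$. A fixed term is put back by $E4$ together with $J2$, $J3$ or $G4$. The claim on lifted teams is immediate.

(ii) The right side of the reduct takes every tuple over $M_0$ as a value.

(iii) An irregular independence atom makes a variable of $W$ independent of itself, which is false in a full team. Any other irregular atom forces two distinct representatives to agree on the support. In a full team this is false if one of them lies in $W$. If both are fixed, it is false once they receive distinct values, and this can be arranged because $|M|\geq2$. Finally, for any choice of the fixed values, the uniform full team satisfies every reduced atom, and hence $\Sigma$.
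\qed\end{proof}

It therefore suffices to consider reduced conclusions. We write $\Sigma'$ for the set of reducts of the atoms in $\Sigma$.

\section{Independence and marginal identity}\label{sec main}

Fix a finite set $M_0\subseteq M$ with at least two elements. Single out one of them, denoted by $0$, and call the elements of $L=M_0\setminus\{0\}$ \emph{labels}. A \emph{pattern} is a partial function $\alpha$ from $W$ to $L$, and $|\alpha|$ is the size of its domain. For a repetition-free sequence $x$, let $[x\mapsto a]$ be the pattern sending each $x_i$ to $a_i$. Let $\alpha^0$ be the assignment that extends $\alpha$ by zeros.

For a team $X$ on $W$ with values in $M_0$, the \emph{moment} $m(\alpha)$ is the probability that the assignment extends $\alpha$. By inclusion--exclusion,
\begin{equation}\label{inversion}
X(\alpha^0)=\sum_{\beta\supseteq\alpha}(-1)^{|\beta|-|\alpha|}\,m(\beta).
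\end{equation}
Conversely, a function $m$ with $m(\emptyset)=1$ is the moment function of a team whenever all the right sides of \eqref{inversion} are nonnegative.

Apply the same formula to the marginals of $X$. For reduced atoms, this gives:
\begin{enumerate}[align=left]
\item[$(M1)$] $X\models x\approx y$ if and only if $m([x_I\mapsto a])=m([y_I\mapsto a])$ for all sets $I$ of positions and all tuples $a$ of labels.
\item[$(M2)$] $X\models x\ind y$ if and only if $m(\alpha\cup\beta)=m(\alpha)m(\beta)$ whenever $\dom\alpha$ lies within $x$ and $\dom\beta$ within $y$.
\end{enumerate}

The \emph{cumulants} $\kappa(\alpha)$ of nonempty patterns are defined recursively by
\begin{equation}\label{cumulant}
m(\alpha)=\sum_{P}\ \prod_{B\in P}\kappa(\alpha|_B),
\end{equation}
where $P$ ranges over the partitions of $\dom\alpha$. A pattern \emph{crosses} the reduced atom $x\ind y$ if its domain lies within $xy$ and meets both $x$ and $y$.

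\begin{lemma}\label{linear}
\begin{enumerate}[align=left,label=(\roman*)]
\item A reduced atom $x\approx y$ holds if and only if $\kappa([x_I\mapsto a])=\kappa([y_I\mapsto a])$ for all nonempty $I$ and all $a$.
\item A reduced atom $x\ind y$ holds if and only if $\kappa$ vanishes on all patterns that cross it.
\item Let $\zeta$ be a nonnegative function on the nonempty patterns that is positive on patterns of size one. For all small $\varepsilon>0$, there is a team with support $M_0^W$ and cumulants $\kappa(\alpha)=\varepsilon^{|\alpha|}\zeta(\alpha)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) This follows from $M1$ and \eqref{cumulant} by induction on $|I|$.

(ii) Let $\alpha$ and $\beta$ be nonempty and as in $M2$. In the expansion of $m(\alpha\cup\beta)$, the partitions with no block meeting both $x$ and $y$ contribute $m(\alpha)m(\beta)$. So $m(\alpha\cup\beta)-m(\alpha)m(\beta)$ equals $\kappa(\alpha\cup\beta)$ plus products that each contain the cumulant of a smaller crossing pattern. Now use induction on the size.

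(iii) Define $m$ by \eqref{cumulant} and $m(\emptyset)=1$. Then $m(\alpha)=\varepsilon^{|\alpha|}\mu(\alpha)$, where $\mu(\alpha)$ does not depend on $\varepsilon$. The partition into singletons shows that $\mu(\alpha)>0$. The right side of \eqref{inversion} is $\varepsilon^{|\alpha|}(\mu(\alpha)+O(\varepsilon))$, which is positive for small $\varepsilon$.
\qed\end{proof}

We now build a single counterexample team for all reduced identity and independence atoms. Choose values for the fixed representatives. If $M$ is finite, let $M_0=M$. Otherwise, let $M_0$ contain these values and have more than $|W|$ elements.

The \emph{pattern graph} has the nonempty patterns as vertices. For each $u\approx v$ in $\Sigma'$, each nonempty set $I$ of positions and each $a$, it has an edge between $[u_I\mapsto a]$ and $[v_I\mapsto a]$. A pattern is \emph{null} if its connected component contains a pattern that crosses an independence atom of $\Sigma'$. Edges preserve size, so no pattern of size one is null.

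Let $\zeta$ be zero on the null patterns, and let it number the remaining components by distinct positive integers. The \emph{generic team} of $\Sigma$ is the lift of a team given by \Cref{linear}(iii). It is full, and it satisfies $\Sigma$ by \Cref{reduce,linear}. Moreover, for reduced atoms:
\begin{enumerate}[align=left]
\item[$(C1)$] The generic team satisfies $x\ind y$ if and only if every pattern crossing this atom is null.
\item[$(C2)$] It satisfies $x\approx y$ if and only if, for all nonempty $I$ and all $a$, the patterns $[x_I\mapsto a]$ and $[y_I\mapsto a]$ are connected or are both null.
\end{enumerate}

\begin{lemma}\label{paths}
\begin{enumerate}[align=left,label=(\roman*)]
\item Every pattern connected to $[w\mapsto a]$ can be written as $[w'\mapsto a]$ with $\Sigma\vdash w\approx w'$.
\item If $[w\mapsto a]$ is null, then its positions split into two nonempty sets $I,J$ with $\Sigma\vdash w_I\ind w_J$.
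\end{enumerate}
\end{lemma}
\begin{proof}
For (i), apply $A1$--$A4$ along a path. For (ii), take a pattern $[w'\mapsto a]$ as in (i) that crosses an atom $u\ind v$ of $\Sigma'$. Let $I$ and $J$ be the positions at which $w'$ has a variable of $u$ and of $v$, respectively. Then $\Sigma\vdash w'_I\ind w'_J$ by $G2$ and $G3$, and $\Sigma\vdash w_I\ind w_J$ by $A3$ and $J1$.
\qed\end{proof}

\begin{theorem}[Completeness]\label{complete}
Let $\Sigma$ be a finite set of atoms, and let $\varphi$ be an identity or independence atom.
\begin{enumerate}[align=left,label=(\roman*)]
\item If $M$ is infinite, then $\Sigma\models_M\varphi$ if and only if $\Sigma\vdash\varphi$.
\item If $|M|=d$ is finite, then $\Sigma\models_M\varphi$ if and only if $\Sigma\vdash_d\varphi$. The rule $D_d$ is not needed when $\varphi$ is an independence atom or has arity less than $d$.
\end{enumerate}
\end{theorem}
\begin{proof}
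Soundness is \Cref{sound}. By \Cref{reduce}, it remains to derive each reduced identity or independence atom that holds in the generic team $X$.

\emph{Independence.} Suppose that $X\models x\ind y$. We use induction on $|xy|$. If $x$ or $y$ is empty, apply $G1$ and $G2$. Otherwise, any pattern on all of $xy$ is null by $C1$. By \Cref{paths}(ii), we can divide $x$ into $x',x''$ and $y$ into $y',y''$ so that
\[
\Sigma\vdash x'y'\ind x''y''
\]
and both sides of this atom are nonempty. The atoms $x'\ind y'$ and $x''\ind y''$ hold in $X$ and are shorter, so they are derivable. Using $G2$ and $G3$ freely, two applications of $G4$ give $x'\ind x''y$ and $x''\ind x'y$. Hence $y\ind x''$ and $yx''\ind x'$ are derivable. One more application of $G4$ gives $y\ind x''x'$, and so $\Sigma\vdash x\ind y$.

\emph{Identity.} Suppose that $X\models x\approx y$. We use induction on the arity $n$, the case $n=0$ being $A1$.

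Assume first that $[x\mapsto a]$ is null for some $a\in L^n$. By \Cref{paths}(ii), $\Sigma\vdash x_I\ind x_J$ for a split of the positions into nonempty sets. This atom holds in $X$. Since $X\models x\approx y$, the atom $y_I\ind y_J$ also holds in $X$, and so it is derivable by the first part. The atoms $x_I\approx y_I$ and $x_J\approx y_J$ are derivable by induction. Now $J2$ and $A3$ give $x\approx y$.

Otherwise, by $C2$, the patterns $[x\mapsto a]$ and $[y\mapsto a]$ are connected for every $a\in L^n$. By \Cref{paths}(i), for each $a$ there is a permutation $\pi$ with
\[
[y\mapsto a]=[y_\pi\mapsto a]\qquad\text{and}\qquad\Sigma\vdash x\approx y_\pi.
\]
The equation says that $\pi$ preserves the colouring $a$. If $|L|\geq n$, choose $a$ injective. Then $\pi$ is the identity, and we are done. This is always the case when $M$ is infinite or $n<d$.

If $|L|<n$, then $M$ is finite and $|L|=d-1$. The permutations just obtained form a set $\Pi$ as required in $D_d$. The atoms $x_{-i}\approx y_{-i}$ are derivable by induction, so $D_d$ yields $x\approx y$.
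\qed\end{proof}

If $\Sigma$ has no inclusion atoms, these derivations do not use any either. The rules of \Cref{rules} that avoid $\subseteq$ are sound for arbitrary real random variables. So the restriction to finite supports does not matter.

\begin{corollary}
Let $\Sigma\cup\{\varphi\}$ be a finite set of identity and independence atoms. Then $\varphi$ holds for all real random variables that satisfy $\Sigma$ if and only if $\Sigma\vdash\varphi$.
\end{corollary}

For complexity statements, $M$ is a fixed finite set or $\mathbb N$.

\begin{theorem}[Complexity]\label{pspace}
Deciding whether $\Sigma\models_M\varphi$, for an identity or independence atom $\varphi$, is PSPACE-complete. Hardness holds already for identity atoms without repetitions or constants. If the arity of all identity atoms in the input is bounded by a constant, the problem is in polynomial time.
\end{theorem}
\begin{proof}
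The normalization of \Cref{sec rules} takes polynomial time. By the proof of \Cref{complete}, a reduced atom is entailed exactly when it meets $C1$ or $C2$. Patterns have polynomial size, and adjacency is decidable in polynomial time. By Savitch's theorem, both conditions can be checked in polynomial space.

Suppose that the identity atoms have arity at most $k$. There are polynomially many patterns of size at most $k$, and all larger patterns are isolated. So $C2$ can be checked directly. For $x\ind y$ with nonempty sides, test whether one pattern on all of $xy$ is null, and reject if it is not. Otherwise compute the split from \Cref{paths}(ii), and recursively test $x'\ind y'$ and $x''\ind y''$ as in the proof of \Cref{complete}. This takes linearly many calls.

For hardness we use the encoding of computations from \cite{CFP}, together with the observation that deterministic computations may be traversed in both directions \cite{LP}. Take a deterministic polynomial-space machine and an input. Write configurations as words of a fixed length $n\geq2$, in which exactly one letter carries the head and the state. We may assume that each step rewrites two adjacent letters, one of which carries the head. We may also assume that there is a unique accepting configuration $C_1$, and that it has no successor. Let $C_0$ be the initial configuration.

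Introduce a variable $p_{i,\gamma}$ for each position $i$ and letter $\gamma$. For a word $C$, let $p_C=p_{1,C(1)}\dots p_{n,C(n)}$. For each rewriting $\gamma\delta\to\gamma'\delta'$ and each $i<n$, put
\[
p_{i,\gamma}\,p_{i+1,\delta}\,w\ \approx\ p_{i,\gamma'}\,p_{i+1,\delta'}\,w
\]
into $\Sigma$, where $w$ lists all variables of the other positions. If the machine accepts, then $\Sigma\vdash p_{C_0}\approx p_{C_1}$ by the $A$-rules.

Suppose that it does not accept. Let $\zeta(\alpha)=1$ if $|\alpha|=1$, or if $\dom\alpha$ consists of the variables of $p_C$ for a configuration $C$ that leads to acceptance. Let $\zeta(\alpha)=0$ otherwise. An edge of the pattern graph with one end on a configuration joins a configuration and its successor. By determinism, $\zeta$ is constant along edges. \Cref{linear} now gives a team that satisfies $\Sigma$ but not $p_{C_0}\approx p_{C_1}$.
\qed\end{proof}

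Call $X$ an \emph{Armstrong team} for $\Sigma$ if it satisfies $\Sigma$, and every identity or independence atom over $V$ that holds in $X$ is entailed by $\Sigma$. All constants are allowed in these atoms.

\begin{theorem}[Armstrong teams]
A satisfiable finite set $\Sigma$ has an Armstrong team over $M$ if and only if, for each variable $p$ with $\Sigma\models_M p\ind p$, there is a constant $c$ with $\Sigma\models_M p\approx c$.
\end{theorem}
\begin{proof}
A team that satisfies $p\ind p$ satisfies some atom $p\approx c$, so the condition is necessary. Assume that it holds. An entailed atom $p\approx c$ is regular, so $p\equiv c$. Hence all fixed representatives are constants, and they have distinct values. Constants outside $\Sigma$ form singleton classes and do not affect $W$ or the pattern graph. The generic team thus falsifies all irregular atoms, by the proof of \Cref{reduce}(iii). The regular identity and independence atoms that it satisfies are entailed, by the proof of \Cref{complete}.
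\qed\end{proof}

\subsection{No $k$-ary axiomatization}

A system is \emph{$k$-ary} if each instance of its rules is a valid entailment with at most $k$ premises. The system of \Cref{rules} is $4$-ary, while $D_d$ has no such bound. We show that this is unavoidable. Following \cite{CFP}, we exhibit a set of atoms that is closed under entailments with $k$ premises but not under all entailments.

\begin{theorem}\label{noary}
Let $|M|=d\geq2$ be finite and let $k\geq1$. No $k$-ary system over $M$ derives all valid entailments between identity atoms, even if its derivations may use atoms of all three kinds.
\end{theorem}
\begin{proof}
Let $U$ consist of $k+1$ disjoint blocks of $d$ variables each. Call a permutation of $U$ \emph{even} if it preserves every block and is even on each of them. Define \emph{odd} in the same way. Together, the even and odd permutations form a group. For a partial injection $f$ on variables, let $\langle f\rangle$ be the atom $x\approx f(x)$, where $x$ lists $\dom f$. Put
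\[
\Sigma=\{\langle g\rangle\mid g\text{ even}\}\cup\{\langle h|_S\rangle\mid h\text{ odd},\ S\subsetneq U\}.
\]
A colouring with $d-1$ colours repeats a colour in every block, so it is preserved by an odd permutation. Since the product of two odd permutations is even, $D_d$ gives $\Sigma\models_M\langle h\rangle$ for every odd $h$.

Let $\Gamma$ consist of all consequences of $\Sigma$, except the identity atoms whose reduct is $\langle h\rangle$ for an odd permutation $h$ of $U$. Then $\Sigma\subseteq\Gamma$. It suffices to show that any $k$ atoms of $\Gamma$ hold in a team that falsifies all these atoms $\langle h\rangle$. For then no $k$-ary derivation from $\Sigma$ can leave $\Gamma$.

All atoms of $\Gamma$ are regular, and no pattern is null. So the inclusion and independence atoms of $\Gamma$ hold in every full team, by \Cref{reduce}(ii) and $C1$. Consider an identity atom of $\Gamma$ with reduct $\langle f\rangle$. By $C2$, every nonempty pattern within $\dom f$ is connected to its image under $f$. Patterns that involve a variable outside $U$ are isolated. So if $f$ involves such a variable, the patterns of size one and two show that $f$ is an identity map, and the atom is trivial.

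Otherwise, $f$ preserves the blocks. In each block with at least $d-1$ variables in $\dom f$, label $d-1$ of them injectively. An even or odd permutation carries this pattern to its image under $f$, and therefore agrees with $f$ on these blocks. On every other block, $f$ extends to permutations of both parities. Thus $f$ is a restriction of an even permutation, or a proper restriction of an odd one.

For each of our $k$ atoms that is of the latter kind, choose a variable of $U$ outside its domain. Some block $B$ contains no chosen variable. Let $\alpha$ label $d-1$ variables of $B$ injectively, omit the remaining variable of $B$, and give one fixed label to all of $U\setminus B$. Let $\zeta$ be $1$ on the patterns of size one and on the images of $\alpha$ under even permutations, and $0$ elsewhere. Take the full team given by \Cref{linear}(iii).

Restrictions of even permutations preserve $\zeta$. For each of our atoms of the odd kind, both the domain and the range miss a variable of $U\setminus B$. Neither of them contains an even image of $\alpha$, so these maps preserve $\zeta$ too. Hence the team satisfies all $k$ atoms. On the other hand, the image of $\alpha$ under a permutation determines that permutation on $B$. So an odd $h$ sends $\alpha$ to a pattern on which $\zeta=0$, and $\langle h\rangle$ fails.
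\qed\end{proof}

The arity bound in \Cref{complete}(ii) is sharp. With a single block, the same $\Sigma$ entails the $d$-ary atom $\langle h\rangle$ over $d$ values. Over $d+1$ values it does not, by $C2$ applied to an injective pattern. So this entailment is not derivable without $D_d$.

\section{Inclusion with repetitions and constants}\label{sec inc}

Full teams cannot refute regular inclusion atoms, so we now need teams with prescribed zeros. We pad partial rows with a default value, as in \cite{CFP}, and use \eqref{inversion} to supply the weights.

\begin{theorem}[Completeness]\label{complinc}
Let $\Sigma$ be a finite set of atoms and $\varphi$ an inclusion atom. Suppose that $M$ has more elements than there are terms in $\Sigma\cup\{\varphi\}$. Then $\Sigma\models_M\varphi$ if and only if $\Sigma\vdash\varphi$.
\end{theorem}
\begin{proof}
Let $V$ consist of the variables that occur in $\Sigma\cup\{\varphi\}$. By \Cref{reduce}, we may assume that $\varphi$ is a reduced atom $x\subseteq y$. Choose an injection $\lambda$ from the representatives to $M$ that fixes the constants. Let $L$ be its image, and let $0$ denote a value outside $L$. Give each fixed representative $t$ the value $\lambda(t)$. For a pattern $\alpha$, let $\bar\alpha$ be its extension by these values.

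Let $\mathcal A$ be the least family of patterns such that:
\begin{enumerate}[label=(\arabic*)]
\item Every restriction of $\lambda|_W$ is in $\mathcal A$.
\item Let $u\subseteq v$, $u\approx v$ or $v\approx u$ be in $\Sigma'$. If $\alpha\in\mathcal A$ and $\bar\alpha$ is defined on $u_I$, then $[v_I\mapsto\bar\alpha(u_I)]\in\mathcal A$.
\item Let $u\ind v$ be in $\Sigma'$. If $\alpha,\beta\in\mathcal A$ have their domains within $u$ and $v$, respectively, then $\alpha\cup\beta\in\mathcal A$.
\end{enumerate}
By induction, $\mathcal A$ is closed under restrictions. Also by induction,
\begin{equation}\label{derivable}
[w\mapsto\lambda(z)]\in\mathcal A\quad\text{implies}\quad\Sigma\vdash z\subseteq w.
\end{equation}
For clause (1), use $A1$ and $A4$. For clause (3), use $J3$. For clause (2), start from the inclusion atom that belongs to $\alpha$, and append the fixed terms to both sides by $E4$ and $J3$. Then $A3$ gives $z\subseteq u_I$, where $\lambda(z)=\bar\alpha(u_I)$. Together with $u_I\subseteq v_I$, this yields $z\subseteq v_I$.

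Put $m(\alpha)=\varepsilon^{|\alpha|}$ for $\alpha\in\mathcal A$, and $m(\alpha)=0$ otherwise. The right side of \eqref{inversion} is zero if $\alpha\notin\mathcal A$, and it is $\varepsilon^{|\alpha|}(1+O(\varepsilon))$ if $\alpha\in\mathcal A$. For small $\varepsilon>0$ we get a team with support $\{\alpha^0\mid\alpha\in\mathcal A\}$. Let $X$ be its lift.

The identity atoms of $\Sigma'$ hold in $X$ by clause (2) and $M1$. The independence atoms hold by clause (3), closure under restrictions, and $M2$. Consider $u\subseteq v$ in $\Sigma'$ and $\alpha\in\mathcal A$. Apply clause (2) to all positions at which $\bar\alpha$ is defined, and call the result $\beta$. The value of $v$ in the row $\beta^0$ is then the value of $u$ in the row $\alpha^0$. Hence $X\models\Sigma$.

If $\Sigma\models_M x\subseteq y$, then the value $\lambda(x)$, which $x$ has in the row $\lambda|_W$, is also a value of $y$. So $[y\mapsto\lambda(x)]\in\mathcal A$, and $\Sigma\vdash x\subseteq y$ by \eqref{derivable}.
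\qed\end{proof}

Some assumption on $M$ is needed. Over two values, $p_1p_2p_3\subseteq p_2p_3p_1$ entails $p_1p_2p_3\subseteq p_2p_1p_3$, because every rearrangement of a Boolean triple is one of its rotations. The three rotations of $012$ refute this entailment over three values. It therefore cannot be derived by rules that are sound for all $M$. In particular, the two-valued completeness of the classical inclusion rules claimed in \cite{Hag} does not hold as stated. We do not use that claim.

With all three kinds of assumptions, finitely many values make inclusion conclusions much harder. The class $\sER$ was introduced in \cite{ZBL}. It equals nondeterministic exponential time on real RAMs \cite{BDLZ}, and so it contains NEXPTIME. The following problem is complete for it \cite{ZBL}. The input is a Boolean circuit that prints, on input $e$, the $e$th equation of a system in real unknowns $\xi_i$. Each equation has one of the forms
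\[
\xi_i=1,\qquad \xi_i+\xi_j=\xi_l,\qquad \xi_i\xi_j=\xi_l.
\]
The question is whether the system has a solution. (Variants with other rational constants, or with bounds on the unknowns, are brought to this form by auxiliary unknowns.)

\begin{theorem}[Complexity]
Deciding whether $\Sigma\models_M\varphi$, for a finite set $\Sigma$ of atoms and an inclusion atom $\varphi$, is
\begin{enumerate}[align=left,label=(\roman*)]
\item PSPACE-complete if $M=\mathbb N$;
\item complete for the complement of $\sER$ if $M$ is a fixed finite set with at least two elements.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Hardness holds for inclusion atoms alone \cite{CFP}. For membership, we must decide whether $[y\mapsto\lambda(x)]\in\mathcal A$. Restrict each step in the generation of a pattern to the variables that are needed. This gives a generation tree in which, read from the root, clause (2) never increases the size and clause (3) splits a pattern into two nonempty parts. The tree can be guessed and traversed with at most $|W|$ pending patterns. Savitch's theorem applies.

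(ii) To show that $\Sigma\not\models_M\varphi$, a real RAM guesses the $|M|^{|V|}$ weights and checks the atoms in exponential time.

For hardness, take a succinct system of equations. We may assume that the unknowns range over the nonnegative reals: write each unknown as a difference of two, move negative terms across, and name the intermediate results. Using copies of unknowns, we may also assume that $i\neq j$ in every sum. As in \cite{ZBL}, we represent the unknowns by probabilities.

Add a new index $\star$ and substitute $\xi_i=\omega(i)/\omega(\star)$. After multiplication by $\omega(\star)^2$, equation $e$ takes the form
\begin{equation}\label{quadratic}
\sum_{(i,j)\in A_e}\omega(i)\omega(j)=\sum_{(i,j)\in B_e}\omega(i)\omega(j),
\end{equation}
where membership in $A_e$ and $B_e$ is decided by a circuit of polynomial size. The system is solvable if and only if some probability distribution $\omega$ with $\omega(\star)>0$ satisfies all equations \eqref{quadratic}.

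Let $c$ be a sequence of constants that lists every value of $M$ three times, and let $y$ be a sequence of $|c|$ fresh variables. The conclusion is $c\subseteq y$. It fails exactly when $y$ never takes the value $c$. In such a team we can forbid any value $a$ of any sequence $u$ of at most three variables. To do so, choose distinct positions of $c$ that carry the entries of $a$, and put the variables of $u$ there. If $u'$ is the resulting sequence, the assumption $u'\subseteq y$ excludes $u=a$.

Name two of the values $0$ and $1$. Take sequences of variables $p$ and $q$ for binary indices, a sequence $e$ for equation numbers, and variables for the gates of the circuit, which we take to have fan-in at most two. By forbidding values as above, force all these variables to be Boolean and all gates to be evaluated correctly. Let the output gates $f$ and $g$ indicate whether $(p,q)\in A_e$ and whether $(p,q)\in B_e$. Finally, add the atoms
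\[
p\approx q,\qquad p\ind q,\qquad pq\ind e,\qquad \star\subseteq p,\qquad ef\approx eg,
\]
where $\star$ is written as a sequence of constants. For every position $j$ of $e$, also add $e_1\dots e_{j-1}\ind e_j$, $0\subseteq e_j$ and $1\subseteq e_j$. This completes $\Sigma$.

Suppose that a team satisfies $\Sigma$ but not $c\subseteq y$. Let $\omega$ be the distribution of $p$. Then $\omega(\star)>0$, and every equation number has positive probability. Dividing by that probability, we see that $ef\approx eg$ gives \eqref{quadratic} for each equation.

Conversely, let $\omega$ be a solution. Draw $p$ and $q$ from $\omega$, draw $e$ uniformly, and draw $y$ uniformly from all tuples other than $c$, all independently. Evaluate the gates. The resulting team satisfies $\Sigma$ but not $c\subseteq y$.
\qed\end{proof}

\section{Conclusion and future work}\label{sec conc}

For finite sets of inclusion, identity and independence atoms with repetitions and constants, we have obtained:
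\begin{enumerate}[label=$\bullet$]
\item A complete $4$-ary system, and PSPACE-completeness, over infinitely many values.
\item A complete system, and PSPACE-completeness, for identity and independence conclusions over each finite set of at least two values. No $k$-ary system exists in this case.
\item A criterion for the existence of Armstrong teams for identity and independence atoms.
\item The exact complexity of inclusion conclusions over finitely many values.
\end{enumerate}

For the last case we have no complete proof system, except when $M$ is as large as \Cref{complinc} requires. Our results also do not cover infinite sets of assumptions, since the scaling factor $\varepsilon$ depends on the number of variables.

A natural next step is to add exclusion atoms, whose combination with inclusion and repetitions is raised in \cite{Hag}. Every team built in our completeness proofs contains a row in which all variables of $W$ have the same value, so exclusion calls for a different construction. One can also ask what happens when the entries of an atom are Boolean formulas, starting with parities of variables.

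\end{document}
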